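# Exact Minimax Regret in Agnostic Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic online classification with a hypothesis class of Littlestone dimension $d$. The minimax regret over $T$ rounds is known to be $\Theta(\sqrt{dT})$, with constant $1/\sqrt8$ in the lower bound and an unspecified constant in the upper bound. We find the optimal regret, algorithm and adversary for every class of dimension one and every horizon. For a class of $n\le\infty$ hypotheses the regret is exactly $\mathbf E[M_T-\lfloor M_T/n\rfloor]$, where $M_T$ is the maximum of a $T$-step simple random walk. In every dimension we solve two basic classes exactly: all functions on $d$ points, and all sets of at most $d$ points in an infinite domain.

For arbitrary classes, we show that the best constant in the lower bound tends to $1/2$ as $d\to\infty$. We also show that the best constant in the upper bound is less than $1.9$, and is greater than $1$ for large $d$.

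## 1 Introduction

Online classification is a game between a *player* and an *adversary*, defined by a class $\mathcal H\subseteq\{0,1\}^X$. In round $t$ the adversary shows an instance $x_t\in X$. The player picks the probability $p_t\in[0,1]$ with which to predict $1$, and the adversary then reveals a label $y_t\in\{0,1\}$. In the *agnostic* model the labels are unrestricted, and the player tries to minimize the *regret*
$$\sum_{t=1}^T|p_t-y_t|-\min_{h\in\mathcal H}\sum_{t=1}^T|h(x_t)-y_t|.$$
We write $R_T(\mathcal H)$ for the value of this game. If $\mathcal H$ has Littlestone dimension $d\le T$, then $R_T(\mathcal H)=\Theta(\sqrt{dT})$. The lower bound is due to Ben-David, Pál and Shalev-Shwartz [6], and the upper bound to Alon et al. [2].

**Questions and motivation.** The rate does not distinguish between classes of the same dimension, and it does not describe optimal play. Three questions remain.

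1. What are the exact regret and the optimal strategies, at least for $d=1$?
2. How small can the regret of a class of dimension $d$ be?
3. How large can it be?

When the labels come from a member of $\mathcal H$, the optimal mistake bound is known exactly, for deterministic players [14] and for randomized ones [11]. In the agnostic model, sharp answers have mostly concerned a handful of experts, while a class of dimension one may already be infinite.

**Notation:** $M_T$ is the maximum of a $T$-step simple random walk started at $0$. The mean length of a standard Gaussian vector in $\mathbb R^d$ is
$$\mu_d=\sqrt2\,\Gamma(\tfrac{d+1}2)/\Gamma(\tfrac d2).$$
It satisfies $\mu_d<\sqrt d$ and $\mu_d/\sqrt d\to1$. The *cube* $\mathcal C_d$ consists of all functions on $d$ points. The *ball* $\mathcal B_d$ consists of the indicators of sets of size at most $d$ in an infinite domain. Both have dimension $d$. With $\mathcal H$ ranging over classes of dimension $d$, put
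$$c_d^-=\inf_{\mathcal H}\liminf_{T\to\infty}\frac{R_T(\mathcal H)}{\sqrt{dT}},\qquad c_d^+=\sup_{\mathcal H}\limsup_{T\to\infty}\frac{R_T(\mathcal H)}{\sqrt{dT}}.$$

### Our contributions

*Exchanging queries:* The adversary may draw its labels from a fair coin, so its only real decision is which instance to query. Two queries made in either order have the same effect. We use this to show that, for several classes, one simple query rule is optimal from every position and for every horizon.

*Revealing the best hypothesis gradually:* For arbitrary classes, we reveal the labels of the best hypothesis on a growing random set of rounds. The realizable mistake bound controls both the remaining uncertainty about these labels and the information leaked about the coin. Together these give a short proof of the $\sqrt{dT}$ bound, with a small constant.

Our results are as follows.

**1. Dimension one.** The regret of a class of dimension one depends only on its size $n$, and equals $\mathbf E[M_T-\lfloor M_T/n\rfloor]$ for every $T$ (Theorem 1). In particular $c_1^-=1/\sqrt{2\pi}$ and $c_1^+=\sqrt{2/\pi}$. Algorithm 1 is minimax optimal.

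> **Algorithm 1: Optimal algorithm for a class of dimension one.** In round $t$:
>
> 1. If all hypotheses agree on $x_t$, predict their label. Otherwise take a hypothesis $h$ that disagrees with all the others on $x_t$.
> 2. Let $G$ list the number of correct predictions of each hypothesis so far. Form $G^+$ and $G^-$ by adding and subtracting $1$ in coordinate $h$.
> 3. Draw $k$ from the law of $M_{T-t}$.
> 4. Let $w^\pm$ be the least integer $w$ with $\sum_{g\in\mathcal H}(G^\pm_g-w)_+\le k$.
> 5. Predict $h(x_t)$ with probability $(w^+-w^-)/2$, and the other label otherwise.

**2. Cubes and balls.** For every $d$ and $T$ we give an optimal adversary, a polynomial-time optimal algorithm, and the regret in the form of a generating function (Theorem 2). As $T\to\infty$,
$$R_T(\mathcal C_d)\sim\tfrac12\mu_d\sqrt T,\qquad R_T(\mathcal B_d)\sim\mu_d\sqrt T.$$

**3. Arbitrary classes.** We prove that $c_d^-\to1/2$, so cubes are asymptotically the easiest classes (Theorem 3). Every class of dimension $d$ satisfies $R_T<1.9\sqrt{dT}$ for all $T$ (Theorem 4). Balls are the hardest classes in dimension one, but not in high dimension, since $\liminf_d c_d^+>1$ (Theorem 5).

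**Remarks.**

1. These results answer the first question completely for $d=1$, and the second as $d\to\infty$. We do not determine $c_d^+$ for $d\ge2$.
2. Theorem 4 also holds with the optimal randomized mistake bound in place of $d$.

**Comparison with standard algorithms.** Multiplicative weights guarantees regret $\sqrt{(T\ln n)/2}$, whereas in dimension one the optimal regret is at most $\sqrt{2T/\pi}+O(1)$ for all $n$. Online gradient descent guarantees $\frac12\sqrt{dT}$ on the cube and $\sqrt{dT}$ on the ball. For long horizons these two guarantees exceed the optimum by the factor $\sqrt d/\mu_d$.

**Related work.**

*Classic works:* Cover [9] solved the game with two hypotheses, which is the case $n=2$ of Theorem 1. The reduction to fair coins in Claim 1 goes back to that paper and to [8], and appears for general classes in [15]. Ben-David et al. [6] proved the lower bound $\sqrt{dT/8}$ and an upper bound $O(\sqrt{dT\log T})$. Their adversary spends a fixed time at each node of a shattered tree. The adversary in Theorem 3 uses stopping times instead.

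*Recent works:* Gravin, Peres and Sivan [12] solved three experts with a geometric horizon. We use two of their techniques: counting regret as ties under a balanced adversary, and describing the resulting process as a particle between walls. Our adversary for $\mathcal C_2$ is their comb adversary for four experts, whose asymptotic regret they computed. For the limiting games with four and five experts, see [5] and [7].

The closest precursor of Theorem 1 is the max potential of Kobzar, Kohn and Wang [13], which builds on [1]. It solves a continuum game in which one expert moves at a time, and they use it to bound the unrestricted experts problem. The leading term of Theorem 1 for finite $n$ is already visible there. Theorem 1 gives the exact discrete value and shows that it applies to every class of dimension one. Our exchange argument resembles those used for index policies, as in [10].

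Alon et al. [2] removed the logarithm from the upper bound by chaining over fractional covers. Ashkezari and Ben-David [4] extended the rate to arbitrary label sets. Our proof of Theorem 4 shares with [2] the use of a mistake-bounded learner at many accuracies. It chains information in place of covering numbers, an idea found in [3].

## 2 Preliminaries

**Littlestone dimension.** Consider a complete binary tree with an instance at each internal node and the labels $0$ and $1$ on its two outgoing edges. The tree is *shattered* if every root-to-leaf path agrees with some hypothesis. The dimension of $\mathcal H$ is the largest depth of a shattered tree. It equals the optimal deterministic mistake bound on sequences labelled by a member of $\mathcal H$ [14].

**Tallies.** Put $\varepsilon_t=2y_t-1$, so that $|p-y_t|=y_t-\varepsilon_tp$. The *tally* is the finitely supported vector $u=\sum_t\varepsilon_te_{x_t}\in\mathbb Z^X$, and the *score* of $h$ is $\langle h,u\rangle$. Define
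$$P_xV(u)=\tfrac12\big[V(u+e_x)+V(u-e_x)\big],$$
$$V_0(u)=\max_{h\in\mathcal H}\langle h,u\rangle,\qquad V_{s+1}=\max_{x\in X}P_xV_s.$$
The maxima are attained, because they range over bounded subsets of $2^{-s-1}\mathbb Z$. The regret equals $V_0(u)-\sum_t\varepsilon_tp_t$.

**Balanced adversary.** An adversary is *balanced* if each $\varepsilon_t$ is a fresh fair sign. Every player then has expected regret $\mathbf EV_0(u)$. The following claim is standard.

**Claim 1.** *We have $R_T(\mathcal H)=V_T(0)$. With tally $u$, instance $x$ and $s$ further rounds to come, an optimal prediction is*
$$p=\tfrac12\big[V_s(u+e_x)-V_s(u-e_x)\big].\tag{1}$$
*Moreover, $P_xV_s\ge V_s$ for every $x$. The regret $R_T(\mathcal H)$ is the largest value of $\mathbf EV_0(u)$ over balanced adversaries, even if they may randomize their queries and stop before round $T$.*

**Exchanging queries.** The next claim certifies a query rule without computing $V_s$.

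**Claim 2.** *Suppose that each tally $u$ has a nonempty set $A(u)\subseteq X$ such that, for all $j\in A(u)$ and $i\in X$:*

*(a) $P_jV_0(u)\ge P_iV_0(u)$;*

*(b) either $j\in A(u+e_i)\cap A(u-e_i)$, or $P_iV_s(u)=P_jV_s(u)$ for all $s$.*

*Then $V_{s+1}(u)=P_jV_s(u)$ for all $s$, all $u$ and all $j\in A(u)$.*

**Claim 3.** *The following queries are optimal for every tally and every horizon.*

1. *If $|X|>d$ and $V_0(u)$ is the sum of the $d$ largest entries of $u$: any $j$ for which $u_j$ equals the $d$th or the $(d+1)$st largest entry.*
2. *For the cube: any $j$ that minimizes $|u_j|$.*

These claims are proved in Appendix A.

## 3 Dimension one

An instance *isolates* $h$ if $h$ disagrees there with every other hypothesis. In dimension one, every instance on which the class is not constant isolates some hypothesis. A query therefore moves one score relative to all the others, and Claim 3 applies.

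**Theorem 1.** *Let $\mathcal H$ have dimension one and $n\le\infty$ members. For every $T$:*

1. *The optimal regret is*
$$R_T(\mathcal H)=\mathbf E\big[M_T-\lfloor M_T/n\rfloor\big]=\Big(1-\frac1n\Big)\sqrt{\frac{2T}\pi}+O(1),$$
*where division by $n=\infty$ gives $0$.*
2. *An optimal adversary is balanced and always isolates one of the two hypotheses with the highest scores.*
3. *Algorithm 1 is optimal.*

The proof is in Appendix B.

## 4 Cubes and balls: connections to random walk

For $q\in(0,1)$ define $\theta>0$ by $\cosh\theta=1/q$. For a positive sequence $c=(c_m)_{m\ge0}$ put
$$\Sigma_d(c)=\sum_{m\ge0}\sum_{j=1}^d c_m^{\,j-d-1}\,c_{m+1}^{-j}.$$

**Theorem 2.** *For every $d\ge1$:*

1. *For the ball, an optimal adversary is balanced and queries the $(d+1)$st largest entry of the tally. With $c_m=\cosh((m+\frac12)\theta)/\cosh(\theta/2)$,*
$$\sum_{T\ge1}(R_T-R_{T-1})q^T=\Sigma_d(c),\qquad R_T\sim\mu_d\sqrt T.$$
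2. *For the cube, an optimal adversary is balanced and queries the entry closest to zero. With $c_m=\cosh(m\theta)$,*
$$\sum_{T\ge1}(R_T-R_{T-1})q^T=\tfrac12\Sigma_d(c),\qquad R_T\sim\tfrac12\mu_d\sqrt T.$$
3. *In both cases the optimal prediction (1) can be computed in time polynomial in $d$ and $T$.*

**Main idea behind the analysis.** The queried entry walks between a fixed wall at zero and a movable wall formed by the larger entries. Its path splits into independent passages from a level $m$ to $m+1$. The generating function is a sum over these passages. Appendix C gives the details.

## 5 Arbitrary classes

**The smallest regret.** The following lower bound is matched by the cube as $d\to\infty$.

**Theorem 3.** *Every class of dimension $d\ge1$ satisfies*
$$R_T(\mathcal H)\ge\frac d2\Big\lfloor\sqrt{T/d}\Big\rfloor\Big(1-\frac1{\sqrt{6d}}\Big).$$
*Hence $\frac12(1-1/\sqrt{6d})\le c_d^-\le\mu_d/(2\sqrt d)$, and $c_d^-\to\frac12$.*

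**The largest regret.** Theorem 2 gives $c_d^+\ge\mu_d/\sqrt d$, with equality for $d=1$ by Theorem 1. The next two theorems bound $c_d^+$ from above and show that equality fails for large $d$.

**Theorem 4.** *Let $L>0$, and suppose that some player has $\sum_t|p_t-y_t|\le L$ on every sequence labelled by a member of $\mathcal H$. Then, for every $T\ge1$,*
$$R_T(\mathcal H)\le\Big(\frac34+\frac{4+\ln18}6\Big)\sqrt{LT}<1.9\sqrt{LT}.$$
*For a class of dimension $d$ one may take $L=d$.*

**Theorem 5.** $\liminf_{d\to\infty}c_d^+>1$.

The three theorems are proved in Appendix D.

## A Proofs from Section 2

**Proof of Claim 1.** By induction, $V_s$ is the restriction of a convex function and satisfies $0\le V_s(u+e_x)-V_s(u)\le1$. So $P_xV_s\ge V_s$, and the number (1) lies in $[0,1]$. For any $p$,
$$\max_{\varepsilon=\pm1}\big[V_s(u+\varepsilon e_x)-\varepsilon p\big]\ge P_xV_s(u),$$
with equality for the choice (1). Backward induction gives $R_T=V_T(0)$ and the optimality of (1).

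Let $u_t$ be the tally after $t$ rounds. Under any balanced adversary, $V_{T-t}(u_t)$ is a supermartingale. It is a martingale if every query attains the maximum in the recursion. Since $V_s\ge V_0$, optional stopping gives the last assertion. ∎

**Proof of Claim 2.** The case $s=0$ is (a). Assume the claim for $s-1$, and take $j\in A(u)$ and $i\in X$. We must show that $P_iV_s(u)\le P_jV_s(u)$. This is immediate under the second alternative in (b).

Under the first alternative, the induction hypothesis gives $V_s=P_jV_{s-1}$ at both $u+e_i$ and $u-e_i$. The operators $P_i$ and $P_j$ commute, so
$$P_iV_s(u)=P_iP_jV_{s-1}(u)=P_jP_iV_{s-1}(u)\le P_jV_s(u).\qquad∎$$

**Proof of Claim 3.** In each part, let $A(u)$ be the stated set of queries. We check the conditions of Claim 2.

*Part 1.* As a function of $u_i$, $V_0(u)$ is a constant plus $\max(u_i,b)$, where $b$ is the $d$th largest of the other entries. So $P_iV_0-V_0$ equals $\frac12$ if the $d$th and $(d+1)$st largest entries of $u$ both equal $u_i$, and equals $0$ otherwise. This gives (a).

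For (b), if $u_i=u_j$ then $P_iV_s(u)=P_jV_s(u)$, since $V_s$ is invariant under permutations. Suppose that $u_i\ne u_j$. We have $j\in A(u)$ if and only if
$$\#\{k:u_k>u_j\}\le d\quad\text{and}\quad\#\{k:u_k\ge u_j\}\ge d.$$
Moving the integer $u_i$ by one can neither increase the first count nor decrease the second. So $j\in A(u\pm e_i)$.

*Part 2.* Here $V_0(u)=\sum_i(u_i)_+$, so $P_iV_0-V_0=\frac12\mathbf 1[u_i=0]$. This gives (a). The function $V_s(u)-\frac12\sum_iu_i$ is invariant under permutations and sign changes. So the second alternative in (b) holds if $|u_i|=|u_j|$. If $|u_i|>|u_j|$, then $j$ is still a minimizer after $u_i$ moves by one. ∎

## B Proof of Theorem 1

**Reduction to singletons.** Suppose that $\mathcal H$ is not constant at $x$. If each label at $x$ were taken by two distinct hypotheses, there would be a shattered tree of depth two. So $x$ isolates some hypothesis $i(x)$, and
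$$h(x)=f(x)+\sigma(x)\mathbf 1[h=i(x)]\qquad(h\in\mathcal H),$$
where $f(x)$ is the label of the others and $\sigma(x)=\pm1$. At a constant instance let $f(x)$ be the common label. Then
$$V_0(u)=\langle f,u\rangle+\max_hv_h,\qquad v_h=\sum_{x:\,i(x)=h}\sigma(x)u_x.$$

Define $W_s$ on finitely supported $v\in\mathbb Z^{\mathcal H}$ by $W_0(v)=\max_hv_h$ and $W_{s+1}=\max_hP_hW_s$. By Claim 3 with $d=1$, each of the two largest coordinates of $v$ attains this maximum. The two corresponding hypotheses differ at some $x$, and one of them must be $i(x)$. So one of these optimal moves is available in the game for $\mathcal H$. Constant instances are no better, because $P_hW_s\ge W_s$. Since each $P_x$ preserves linear functions, induction gives
$$V_s(u)=\langle f,u\rangle+W_s(v).\tag{2}$$
This also proves part 2.

**Optimal regret.** By Claim 3 we can compute $W_s(v)$ by always moving a largest coordinate. Let $v^{(k)}$ be obtained from $v$ by lowering a largest coordinate by one, $k$ times in succession. Its largest entry is
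$$w_v(k)=\min\Big\{w\in\mathbb Z:\sum_h(v_h-w)_+\le k\Big\}.$$

Let $S_t$ be the sum of the first $t$ signs, and let $K_t=-\min_{0\le r\le t}S_r$. We claim that the state at time $t$ is, up to permutation, $v^{(K_t)}$ with one largest coordinate raised by $S_t+K_t$. Indeed, a step that sets a new minimum of $S$ lowers a largest coordinate of $v^{(K_t)}$. Every other step changes only the amount by which the leader is raised. Since $\mathbf ES_s=0$ and $K_s$ has the law of $M_s$,
$$W_s(v)=\mathbf E\big[M_s+w_v(M_s)\big].\tag{3}$$

Now $w_0(k)=-\lfloor k/n\rfloor$, which gives the exact formula. By the reflection principle, $M_T$ has the law of $|S_T+\frac12|-\frac12$. Hence $\mathbf EM_T=\sqrt{2T/\pi}+O(1)$.

**Optimal algorithm.** Let $h=i(x_t)$ and $s=T-t$. For either sign of $\sigma(x_t)$, equations (1) and (2) say to predict $h(x_t)$ with probability $\frac12[W_s(v+e_h)-W_s(v-e_h)]$. By (3) this equals
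$$\tfrac12\mathbf E\big[w_{v+e_h}(M_s)-w_{v-e_h}(M_s)\big].$$
The difference inside the expectation lies in $\{0,1,2\}$. It is unchanged if a constant is added to every coordinate of $v$, and $G$ differs from $v$ by such a constant. So Algorithm 1 predicts $h(x_t)$ with exactly this probability. ∎

## C Proof of Theorem 2

In an infinite domain the tally has infinitely many zeros. So for the ball, $V_0$ is the sum of the $d$ largest entries. Both adversaries are therefore optimal by Claim 3. Neither depends on $T$, so a single process $(u_t)$ satisfies $R_T=\mathbf EV_0(u_T)$ for all $T$.

**The ball.** The adversary keeps $d+1$ active points, and all other entries are nonpositive. Suppose that $j\le d$ active points are at level $m+1$ and the rest are at level $m$. Initially $j=m=0$.

In a *passage*, the adversary queries an active point at level $m$ until it reaches $m+1$. Whenever this point falls to $-1$, it is replaced by a fresh point, whose tally is $0$. Throughout the passage, the queried entry is the $(d+1)$st largest.

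There are $d+1$ passages at each level. The sum of the $d$ largest entries rises by one at the end of each of the first $d$ passages, and is otherwise constant.

During a passage, the queried entry $Y_t$ is a simple random walk, except that from $0$ it moves to $0$ or $1$. For the sequence $c$ in part 1, the process $q^tc_{Y_t}$ is a martingale, because $c_{y-1}+c_{y+1}=2c_y/q$ and $c_{-1}=c_0$. So the duration $\tau_m$ of a passage at level $m$ satisfies
$$\mathbf Eq^{\tau_m}=c_m/c_{m+1}.\tag{4}$$
Passages are independent and $c_0=1$. The time at which the $j$th passage at level $m$ ends therefore has generating function $c_m^{-d-1}(c_m/c_{m+1})^j$. Summing over $m\ge0$ and $1\le j\le d$ gives $\Sigma_d(c)$.

**The cube.** We follow the absolute values of the $d$ entries. A passage takes a smallest one from $m$ to $m+1$, and there are $d$ passages at each level. The queried value $Y_t$ now moves from $0$ to $1$ with certainty. With $c_m=\cosh(m\theta)$, the process $q^tc_{Y_t}$ is again a martingale during a passage, so (4) holds.

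Regret accrues only at zero: $R_{t+1}-R_t=\frac12\mathbf P[Y_t=0]$. Let $g(y)$ be the expectation of $\sum_tq^t\mathbf 1[Y_t=0]$ for a walk started at $y$ and stopped at $m+1$. Then
$$g(m+1)=0,\qquad g(0)=1+qg(1),\qquad g(y)=\tfrac q2\big[g(y-1)+g(y+1)\big]\quad(1\le y\le m).$$
The solution is
$$g(y)=\frac{\sinh((m+1-y)\theta)}{q\,c_{m+1}\sinh\theta},\qquad\text{so}\qquad g(m)=\frac1{qc_{m+1}}.$$
The starting time of the $j$th passage at level $m$ has generating function $c_m^{-d}(c_m/c_{m+1})^{j-1}$. Multiplying by $\frac q2g(m)$ and summing gives $\frac12\Sigma_d(c)$.

**Asymptotics.** In both cases $c$ is increasing, so $\Sigma_d(c)$ lies between $d\sum_{m\ge1}c_m^{-d-1}$ and $d\sum_{m\ge0}c_m^{-d-1}$. After multiplication by $\theta$ these are Riemann sums of a decreasing integrable function. As $q\uparrow1$,
$$\theta\,\Sigma_d(c)\to d\int_0^\infty\frac{dx}{\cosh^{d+1}x}=\sqrt\pi\,\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}.$$
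Since $\theta\sim\sqrt{2(1-q)}$, we get $\Sigma_d(c)\sim\Gamma(\frac32)\mu_d(1-q)^{-1/2}$.

Karamata's theorem [16, XIII.5] states that if $a_t\ge0$ and $\sum_ta_tq^t\sim A(1-q)^{-1/2}$, then $\sum_{t\le T}a_t\sim A\sqrt T/\Gamma(\frac32)$. Applying it to $a_t=R_t-R_{t-1}$ gives both asymptotic formulas.

**Computation.** Start the adversary for the ball from any tally, and keep the entries sorted. Each step does one of three things: it moves the $(d+1)$st entry, raises the smallest of the entries above it, or lowers the largest of the entries below it. So the sorted state is determined by three integers of absolute value at most $T$. For the cube, the sorted absolute values are determined by two such integers. Dynamic programming over these states computes $V_s(u\pm e_x)$, and hence (1), in polynomial time. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 3

Let $m=\lfloor\sqrt{T/d}\rfloor$, which we may assume is positive. A balanced adversary descends a shattered tree of depth $d$. It queries the $i$th node until the sum $S_i$ of the signs drawn there reaches $\pm m$. It then follows the edge labelled $\mathbf 1[S_i>0]$.

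Let $\tau$ be the time needed for all $d$ nodes, and stop at $\min(\tau,T)$. At an unfinished node, $S_i$ denotes the current sum, and at an unvisited node it is $0$.

Some hypothesis takes the label $\mathbf 1[S_i>0]$ at every visited node, and its score is $\sum_i(S_i)_+$. Optional stopping gives $\mathbf E\sum_iS_i=0$ and $\mathbf E\sum_iS_i^2=\mathbf E\min(\tau,T)$. Since $|S_i|\le m$,
$$R_T\ge\frac12\mathbf E\sum_i|S_i|\ge\frac{\mathbf E\min(\tau,T)}{2m}.$$
The exit time of a simple random walk from $(-m,m)$ has mean $m^2$ and variance $\frac23m^2(m^2-1)$. Hence
$$\mathbf E\min(\tau,T)\ge\mathbf E\min(\tau,dm^2)=dm^2-\tfrac12\mathbf E|\tau-dm^2|\ge dm^2\Big(1-\frac1{\sqrt{6d}}\Big).$$
This proves the lower bound. The upper bound on $c_d^-$ is part 2 of Theorem 2. ∎

### D.2 Proof of Theorem 4

Since $R_T\le T/2$, we may assume that $L\le T$. Fix an optimal balanced adversary for which $x_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Choose a hypothesis $h^*$ of largest final score, as a function of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$, and put $z_t=h^*(x_t)$. By Claim 1,
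$$R_T=\sum_t\mathbf E[\varepsilon_tz_t].$$

**Revealing labels.** Let $U=(U_1,\dots,U_T)$ be independent uniform variables on $[0,1]$, independent of $\varepsilon$. For each $\rho\in(0,1]$ we define a $\sigma$-field $\mathcal G_t^\rho$.

- If $\rho\ge L/T$, let $r=L/(\rho T)$. Put $Z_s=z_s$ when $U_s\le r$, and $Z_s=*$ otherwise. Let $\mathcal G_t^\rho=\sigma(\varepsilon_s,U_s,Z_s:s<t)$.
- If $\rho<L/T$, let $\mathcal G_t^\rho=\mathcal G_t^{L/T}\vee\sigma(z_t)$.

For fixed $t$, these $\sigma$-fields grow as $\rho$ decreases. Write
$$\hat z_t^\rho=\mathbf E[z_t\mid\mathcal G_t^\rho],\qquad\hat\varepsilon_t^\rho=\mathbf E[\varepsilon_t\mid\mathcal G_t^\rho],$$
$$D(\rho)=\sum_t\mathbf E(z_t-\hat z_t^\rho)^2,\qquad B(\rho)=\sum_t\mathbf E(\hat\varepsilon_t^\rho)^2.$$

**Lemma 1.** *For every $\rho\in(0,1]$, we have $D(\rho)\le\rho T$ and $B(\rho)\le2L\ln(e/\rho)$.*

*Proof.* First let $\rho\ge L/T$. Feed the player from the theorem only the pairs $(x_s,z_s)$ with $U_s\le r$. Let $\pi_t$ be the prediction it would make on $x_t$ after seeing those pairs with $s<t$. Then $\pi_t$ is $\mathcal G_t^\rho$-measurable.

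The sequence fed to this player is labelled by $h^*$, so $\sum_t\mathbf 1[U_t\le r]\,|\pi_t-z_t|\le L$ always. Since $U_t$ is independent of $(\pi_t,z_t)$,
$$\sum_t\mathbf E|\pi_t-z_t|\le L/r=\rho T.$$
Put $\eta_t=\min(\hat z_t^\rho,1-\hat z_t^\rho)$. It is at most $\mathbf E[\,|\pi_t-z_t|\mid\mathcal G_t^\rho]$, so $\sum_t\mathbf E\eta_t\le\rho T$. Therefore
$$D(\rho)=\sum_t\mathbf E[\eta_t(1-\eta_t)]\le\rho T.$$

Let $H$ denote entropy in nats. The entropy of a Bernoulli($\eta$) variable is at most $\eta\ln(e/\eta)$, which is concave and increasing on $[0,1]$. By Jensen's inequality,
$$\sum_tH(z_t\mid\mathcal G_t^\rho)\le\rho T\ln(e/\rho).\tag{5}$$

Given $U$, the sequence $(\varepsilon_1,Z_1,\dots,\varepsilon_T,Z_T)$ and the vector $\varepsilon$ determine each other. So this sequence has conditional entropy $T\ln2$. Also, $(U_t,\dots,U_T)$ is independent of $(\varepsilon,U_1,\dots,U_{t-1})$. The chain rule therefore reads
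$$T\ln2=\sum_t\Big[H(\varepsilon_t\mid\mathcal G_t^\rho)+rH(z_t\mid\mathcal G_t^\rho,\varepsilon_t)\Big].$$
Pinsker's inequality gives $\ln2-H(\varepsilon_t\mid\mathcal G_t^\rho)\ge\frac12\mathbf E(\hat\varepsilon_t^\rho)^2$. Dropping the conditioning on $\varepsilon_t$ in the second term and using (5), we obtain
$$B(\rho)\le2r\rho T\ln(e/\rho)=2L\ln(e/\rho).$$

Now let $\rho<L/T$. Then $D(\rho)=0$. The chain rule in the order $z_1,\varepsilon_1,z_2,\varepsilon_2,\dots$ gives
$$T\ln2=\sum_t\Big[H(z_t\mid\mathcal G_t^{L/T})+H(\varepsilon_t\mid\mathcal G_t^\rho)\Big].$$
By Pinsker's inequality and (5) at $L/T$, we get $B(\rho)\le2L\ln(eT/L)\le2L\ln(e/\rho)$. ∎

**Chaining.** Take $a_0=6\sqrt{L/T}<a_1<\dots<a_J$ with $a_J>\sqrt2$, and put $\rho_j=2L/(Ta_j^2)$. Then $\rho_0=1/18$ and $\rho_J<L/T$. We index the quantities at $\rho_j$ by $j$, and set
$$\hat z_t^{-1}=\tfrac12,\qquad\hat\varepsilon_t^{-1}=0,\qquad D_{-1}=T/4,\qquad B_{-1}=0.$$

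We have $\hat z_t^J=z_t$. For $j\ge1$, the $j$th increments of $\hat z_t$ and $\hat\varepsilon_t$ have mean zero given $\mathcal G_t^{\rho_{j-1}}$. Hence
$$\mathbf E[\varepsilon_tz_t]=\mathbf E\big[\hat\varepsilon_t^J(\hat z_t^J-\tfrac12)\big]=\sum_{j=0}^J\mathbf E\big[(\hat\varepsilon_t^j-\hat\varepsilon_t^{j-1})(\hat z_t^j-\hat z_t^{j-1})\big].$$
By orthogonality, the mean squares of the two increments, summed over $t$, are $B_j-B_{j-1}$ and $D_{j-1}-D_j$. Use $xy\le x^2/(2a_j)+a_jy^2/2$ and sum by parts:
$$\begin{aligned}R_T&\le\sum_{j=0}^J\Big[\frac{B_j-B_{j-1}}{2a_j}+\frac{a_j(D_{j-1}-D_j)}2\Big]\\&=\frac{a_0T}8+\frac12\sum_{j=0}^{J-1}(a_{j+1}-a_j)\Big[D_j+\frac{B_j}{a_ja_{j+1}}\Big]+\frac{B_J}{2a_J}.\end{aligned}$$

Insert the bounds of Lemma 1. Let the mesh tend to zero, and then let $a_J\to\infty$. The last term vanishes, and
$$R_T\le\frac{a_0T}8+L\int_{a_0}^\infty\frac{2+\ln\big(Ta^2/(2L)\big)}{a^2}\,da=\frac{a_0T}8+\frac{L(4+\ln18)}{a_0}.$$
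Substituting $a_0=6\sqrt{L/T}$ gives the stated constant, which is $1.898\ldots$ ∎

### D.3 Proof of Theorem 5

**The class.** Hypotheses are vectors $h\in\mathbb N^d$. An instance is a pair $(I,b)$ with $I\subseteq[d]$ and $b\in\mathbb N^I$, and $h$ labels it $1$ if $h|_I=b$.

Consider the player who predicts $1$ only when earlier positive examples force that label. On a sequence labelled by $h$, each of its mistakes reveals a new coordinate of $h$. So the dimension is at most $d$. It equals $d$, because the $d$ instances $(\{i\},1)$ can be labelled arbitrarily.

Fix an integer $K$ such that the expected maximum of $K$ independent standard Gaussians exceeds $2\sqrt3$. Let $k=\lfloor d/K\rfloor$, and choose $k$ disjoint blocks of $K$ coordinates. The adversary is balanced. It has a large integer parameter $m$ and plays in two phases.

**First phase.** For each $i$ in turn, the adversary queries an instance $(\{i\},b)$, switching to a fresh value $b$ whenever the tally falls to $-1$. It moves on when some value $b_i$ has tally $m$.

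For this reflected walk $Y$, the process $Y_t(Y_t+1)-t$ is a martingale. So one coordinate takes mean time $m(m+1)$. From any position, it finishes within $2m(m+1)$ steps with probability at least $\frac12$, so the variance of this time is $O(m^4)$.

By Chebyshev's inequality, the phase ends within
$$T_1=\Big\lceil\Big(1+\frac1{2K}\Big)dm(m+1)\Big\rceil$$
rounds with probability at least $1-CK^2/d$, where $C$ is an absolute constant. If it does not, the adversary stops. In that case a hypothesis using only fresh values has score $0$.

**Second phase.** The adversary spends $3m^2$ rounds on each block. In each round it queries $(I_t,(b_i)_{i\in I_t})$, where $I_t$ is a uniformly random subset of the block.

Consider the hypotheses that agree with $(b_1,\dots,b_d)$ except at one coordinate in each block, where they take a fresh value. Each scores $(d-k)m$ in the first phase. If its exceptional coordinate in a block is $i$, then on that block it scores
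$$\sum_t\varepsilon_t\mathbf 1[i\notin I_t]=\frac12\sum_t\varepsilon_t+\frac12\sum_t\varepsilon_t\big(2\cdot\mathbf 1[i\notin I_t]-1\big).$$
The first sum on the right has mean zero. As $i$ ranges over the block, the second sums are $K$ independent simple random walks of length $3m^2$. By the central limit theorem, with uniform integrability from their bounded normalized variances, the best $i$ scores at least $3m$ in expectation once $m$ is large.

**The regret.** The two phases take at most $T_1+3km^2$ rounds. The expected largest score is at least $(1-CK^2/d)(d+2k)m$. Given $T$, take the largest $m$ for which both phases fit. Claim 1 then yields
$$c_d^+\ge\Big(1-\frac{CK^2}d\Big)\frac{1+2k/d}{\sqrt{1+\frac1{2K}+3k/d}}.$$
As $d\to\infty$, the right side tends to $(1+\frac2K)\big/\sqrt{1+\frac7{2K}}$. This exceeds $1$, because $(1+\frac2K)^2>1+\frac4K$. ∎
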